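# Spectral Ranking Obeys a Dickman Law When the Dynamic Range Is Large

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Bradley–Terry–Luce model with a fixed dynamic range, the spectral method (Rank Centrality) and the regularized MLE have errors of the same order. This paper asks what the spectral method estimates when the dynamic range exceeds the number $m$ of comparisons per item.

We answer this question for log-scores spread over an interval of length proportional to $\log m$. If an item is $m^x$ times weaker than the best one, the ratio of its estimated score to its true score converges to an explicit constant $\rho(x)$, which is smaller than one for every $x>1$. For geometric scores on a sparse comparison graph, $\rho$ is Dickman's function from the theory of smooth numbers. Estimated log-score gaps between nearby items have Cauchy errors of order $1/\log m$, whereas the MLE has errors $m^{-1/2+o(1)}$. Top-$K$ ranking undergoes a discontinuous transition. When the $K$-th item crosses $x=1$, the weakest item on the spectral list drops from essentially the $K$-th score to a score $n^{1+o(1)}$ times smaller, or to the bottom of the population of $n$ items if that comes first. The proofs expand the stationary distribution over chains of upsets and determine which chains appear in the data.

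## 1 Introduction

Suppose that $n$ players meet in randomly chosen pairs, and that we wish to rate them and select the best $K$. In the Bradley–Terry–Luce (BTL) model, player $i$ has a score $w_i$ and beats player $j$ with probability $w_i/(w_i+w_j)$. Most of the theory treats the dynamic range $\kappa=\max_iw_i/\min_iw_i$ as small compared with the number of games per player. This can fail in ordinary settings: a spread of 2000 Elo points corresponds to $\kappa=10^5$.

### 1.1 Two standard approaches

1. **The spectral method** (Negahban, Oh and Shah, 2017) runs a Markov chain that moves from losers to winners, and ranks by its stationary distribution.
2. **The maximum likelihood estimator (MLE)** fits the log-scores, possibly with a ridge penalty.

Let each pair be selected with probability $p$ and then compared $L$ times. Chen, Fan, Ma and Wang (2019) proved that both methods have the optimal sample complexity for top-$K$ ranking when $\kappa=O(1)$. They extended the spectral guarantee to $np\gtrsim\kappa^5\log n$, and left optimality for general $\kappa$ open. The recent bound of Yang and Ma (2026) applies when $npL\gtrsim\kappa^2\log n$.

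These results give conditions under which the spectral estimate is close to the truth. The estimate remains well defined far beyond them, and its population version is correct for every $\kappa$. This suggests a different question: *what does the spectral method converge to once $\kappa$ exceeds $npL$?*

### 1.2 Main contributions

Write $m=npL$. Our answer can be summarized as follows.

> *For items much more than $m$ times weaker than the best, the spectral method converges to a deterministic distortion of the scores, fluctuates like a Cauchy variable, and makes top-$K$ mistakes of polynomial size.*

As an example, take a single round robin ($p=L=1$) with $w_i=n^{-2(i-1)/n}$.

- The item of rank $3n/4$ receives $2/3+o(1)$ of its true normalized score.
- Its estimated log-score gap to the next item, multiplied by $\log n$, converges to a Cauchy variable of scale $\pi$.
- The spectral top 49% contains only items of rank at most $0.49n+o(n)$. The spectral top 51% contains an item of rank $n-o(n)$.

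On the same data, the MLE estimates every log-score to within $n^{-1/2+o(1)}$.

### 1.3 Notation

Limits are taken as $n\to\infty$, and "with high probability" means with probability tending to one. The letter $C$ denotes constants that may depend on the model and on any fixed $\epsilon$, and may change from line to line. We write $\Rightarrow$ for convergence in law. The variable $\mathsf C$ is standard Cauchy. A plain $\pi$ without a subscript is the number $3.14\ldots$. Powers of vectors, and inequalities between them, are entrywise.

## 2 Statistical models and main results

### 2.1 Problem setup

**Comparison graph.** The graph is $\mathcal G_{n,p}$. Put
$$d=np,\qquad m=npL,\qquad \ell=\log m .$$
We assume that, for constants $b>0$ and $0\le c\le\min\{1,b\}$,
$$\log n=b\ell+O(\sqrt\ell),\qquad \log d=c\ell+O(\sqrt\ell),\qquad d\ge \ell^{C_0},\tag{1}$$
where $C_0$ is a sufficiently large constant depending on the model. Polylogarithmic degrees correspond to $c=0$, and bounded $L$ to $c=1$.

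**Preference scores.** Let $1=w_1\ge\dots\ge w_n$, and call $t_i=\log(1/w_i)$ the *depth* of item $i$. Fix $a>1$ and a continuous, strictly positive density $f$ on $[0,a]$, with distribution function $F$. We assume
$$\max_i\big|t_i-\ell F^{-1}(i/n)\big|\to0.\tag{2}$$
Thus $\kappa=m^{a+o(1)}$. Uniform $f$ gives geometric scores, the profile used in the experiments of Negahban, Oh and Shah (2017). Independent draws from $f$, scaled by $\ell$ and sorted, also satisfy (2) almost surely.

**Pairwise comparisons.** Each edge carries $L$ independent games, and $i$ beats $j$ with probability $\psi_{ij}=w_i/(w_i+w_j)$. Let $N_{ij}$ count the wins of $i$ over $j$, with $N_{ij}=0$ off the graph. Let $D_i=\sum_jN_{ji}$ count the losses of $i$.

Assumptions (1) and (2) are in force throughout.

### 2.2 Algorithms

**The spectral method.** The chain moves from $i$ to $j\ne i$ with probability $N_{ji}$ times a common normalizing factor. Its stationary distribution $\boldsymbol\pi$ therefore solves
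$$\pi_iD_i=\sum_jN_{ij}\pi_j.\tag{3}$$
The method reports the set $\widehat{\mathcal K}$ of items with the $K$ largest entries, breaking ties arbitrarily. Its target is $\pi_i^*=w_i/\sum_jw_j$, and we write
$$R_i=\pi_i/\pi_i^* .$$

**The regularized MLE.** For $\lambda\ge0$, the estimate $\hat{\boldsymbol\theta}$ minimizes
$$\frac1L\sum_{i\ne j}N_{ij}\log\big(1+e^{\theta_j-\theta_i}\big)+\frac\lambda2\|\boldsymbol\theta\|_2^2$$
over $\boldsymbol\theta\perp\mathbf 1$. Its target $\boldsymbol\theta^*$ is the centered vector of log-scores.

### 2.3 Main results

We first describe the weakest item that the spectral method selects.

**Theorem 1 (Top-$K$ transition).** *Suppose that $t_K/\ell\to x$.*

*(a) If $x<1$, then for every $\epsilon>0$, with high probability,*
$$\min_{i\in\widehat{\mathcal K}}w_i\ge\big(1-m^{-(1-x)/2+\epsilon}\big)w_K .$$

*(b) If $x>1$, then $\max_{i\in\widehat{\mathcal K}}t_i/\ell\to\min\{x+b,a\}$ in probability. Equivalently,*
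$$\min_{i\in\widehat{\mathcal K}}w_i=n^{o_P(1)}\max\{w_K/n,\ w_n\}.$$

The failure in (b) is not caused by a lack of information. The following benchmark has a routine proof, which we include for completeness.

**Proposition 1 (Regularized MLE).** *If $0\le\lambda\le C\sqrt{np\log n/L}$, then $\|\hat{\boldsymbol\theta}-\boldsymbol\theta^*\|_\infty\le\ell^6/\sqrt m$ with high probability.*

*Remark 1.* Condition (2) permits any gap $\Delta=\log(w_K/w_{K+1})$ that tends to zero. The MLE recovers the top $K$ exactly when $\Delta>2\ell^6/\sqrt m$. For $1<x<a$, the spectral method fails however slowly $\Delta$ tends to zero. Its optimality therefore does not extend to general $\kappa$, even up to logarithmic factors.

### 2.4 Limit laws for the entrywise errors

The limits are expressed through a Markov chain on $[0,a]$. Start from $x_0=x$, and draw $x_r$ from $f$ conditioned on $[0,x_{r-1}]$. Let $U_r=x_{r-1}-x_r$. Attach to the chain a *reserve*
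$$S_0=0,\qquad S_r=\min\big\{b,\ S_{r-1}+\min\{c,\,1-U_r\}\big\},$$
and define
$$\rho(x)=\mathbb P\{S_r\ge0\text{ for all }r\}.\tag{4}$$
The reserve stays nonnegative if all $U_r\le1$, and becomes negative if $U_1>1$. Hence $\rho=1$ on $[0,1]$ and $0<\rho<1$ on $(1,a]$.

**Theorem 2 (Distortion).** *If $i=i_n$ satisfies $t_i/\ell\to x$, then $\pi_i/\pi_i^*\to\rho(x)$ in probability.*

For the fluctuations, let $\xi_r=x_r-1-S_r$ and $\mathcal A_r=\{0\le S_l<b\text{ for all }l\le r\}$. Define
$$\sigma(x)=\sum_{r\ge0}\mathbb E\left[\frac{f(\xi_r)\rho(\xi_r)}{F(x_r)};\ \mathcal A_r,\ \xi_r>0\right].\tag{5}$$
The series converges geometrically, since its $r$-th term requires $x_r>1$. Its first term is positive for $x>1$. We shall use the condition
$$c\in\{0,1\}\quad\text{or}\quad b/c\notin\mathbb N.\tag{6}$$

**Theorem 3 (Cauchy fluctuations).** *Assume (6). Let $i\ne j$ satisfy $t_i/\ell\to x\in(1,a]\setminus\mathbb N$ and $\ell\log(w_i/w_j)\to\delta\in\mathbb R$. Then*
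$$\ell\,\log\frac{\pi_i}{\pi_j}\ \Rightarrow\ \delta+\frac{\pi\,\sigma(x)}{\rho(x)}\,\mathsf C .$$
*In particular,*
$$\mathbb P\{\pi_i\le\pi_j\}\to\frac12-\frac1\pi\arctan\frac{\delta\rho(x)}{\pi\sigma(x)}.$$

Two cases have closed forms.

**Corollary 1.** *Let $f$ be uniform.*

*(a) If $c=0$, then $\rho$ is Dickman's function, which is determined by*
$$\rho=1\text{ on }[0,1],\qquad x\rho(x)=\int_{x-1}^x\rho(y)\,dy\quad(x>1).$$
*Moreover $\sigma(x)=\rho(x-1)$ for $x>1$.*

*(b) If $c=1$, then $\rho(x)=\sigma(x)=1/x$ for $1<x<2$.*

*Proof.* (a) The reserve stays nonnegative exactly when all $U_r\le1$. Conditioning on $x_1$ gives the equation for $\rho$. It also gives
$$x\sigma(x)=\rho(x-1)+\int_{\max\{1,x-1\}}^x\sigma(y)\,dy .$$
This Volterra equation has a unique bounded solution, and $\rho(x-1)$ solves it.

(b) Here $b\ge1$ and $\sum_rU_r<2$, so the only constraint is $U_1\le1$. On $\mathcal A_r$ we have $\xi_r=x-1-r$, so only $r=0$ contributes to (5). ∎

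*Remark 2.* On $[1,2]$ the two limits are $1-\log x$ and $1/x$. Thus, with the scores and the total number of games held fixed, the limit of the estimator depends on how the games are divided between $p$ and $L$.

### 2.5 Heuristic arguments

This subsection is motivation only. In (3), a win over an item that is $e^u$ times stronger has probability about $e^{-u}$ and is rewarded by a factor $e^u$. Every stronger opponent therefore contributes about equally to the *expected* right-hand side. With only $m$ games, however, an item typically records no upset with $u>\log m$, and that part of the expectation is lost.

Iterating (3) produces chains in which each item beats the next. Under their expected weights, the rescaled depths follow $(x_r)$. A step of length $U_r$ multiplies the number of observed chains by about $\min\{d,m^{1-U_r}\}$, and at most $n$ items can be reached. Thus about $m^{S_r}$ items are reached after $r$ steps. Chains whose reserve becomes negative are absent, which explains (4).

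Chains whose reserve nearly vanishes appear as a Poisson process. Their rewards are inversely proportional to their probabilities, which produces a tail of index one and hence the Cauchy law.

### 2.6 Other related works

For bounded $\kappa$, Chen, Gao and Zhang (2022a) showed that the spectral method generally loses a constant factor to the MLE, and Gao, Shen and Zhang (2023) established Gaussian limits for both. Yang and Ma (2026) and Han, Luo and Xu (2026) treat general graphs. In our setting, the former bounds the log-score error of both methods by $C\kappa\log^{3/2}n/\sqrt m$, which is informative only below $\kappa=\sqrt m$.

Likelihood methods with a large dynamic range are studied by Bong and Rinaldo (2022), Chen, Gao and Zhang (2022b) and Chen (2023). The last of these argues, informally and numerically, that the spectral method handles small scores poorly on graphs with locality. We know of no earlier limit theorem for the spectral estimate in the range $\kappa>m$.

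Several of our tools are classical: loop erasure (Lawler and Limic, 2010), second moments of subgraph counts (Janson, Łuczak and Ruciński, 2000), size-biasing along a path (Lyons, Pemantle and Peres, 1995), and Poisson approximation (Arratia, Goldstein and Gordon, 1989). The link between stick-breaking and the function of Dickman (1930) is well known; see Donnelly and Grimmett (1993). Ben Arous, Bogachev and Molchanov (2005) describe an analogous passage to stable limits for independent sums of random exponentials.

## 3 Discussion

*Boundary cases.* Theorem 1 leaves out $x=1$. Theorem 3 leaves out integer $x$, where (5) can jump. It also leaves out degrees $n^{1/h}$, $h\in\mathbb N$, combined with polynomially large $L$. Theorem 2 has no such exceptions.

*Other score profiles.* Under (2), the transition occurs at $K\approx nF(1)$, so short lists are unaffected. Profiles with only a few very strong items require a different limiting chain.

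*Speed of convergence.* The fluctuations have order $1/\log m$, so the limits are approached slowly. We have not studied their accuracy at moderate sample sizes.

## 4 Analysis for the spectral method

### 4.1 Preliminaries

By (2), an interval $I$ of length at least one contains at most $Cn|I|/\ell$ depths. If also $I\subseteq[0,a\ell]$, it contains at least $n|I|/(C\ell)$. An interval of fixed length $h$ located at $(y+o(1))\ell$, with $0<y<a$, contains $(hf(y)+o(1))n/\ell$ depths. We use these counts freely.

Let $\bar N_{ij}=pL\psi_{ij}$ for $i\ne j$, and $\bar D_i=\mathbb ED_i$. Since $|\psi_{ji}-\mathbf 1\{t_j\le t_i\}|\le e^{-|t_i-t_j|}$,
$$\bar D_i=mF(t_i/\ell)+O(m/\ell),\qquad \bar D_i\asymp m(1+t_i)/\ell.\tag{7}$$
Define stochastic matrices $\boldsymbol P$ and $\boldsymbol Q$, both with zero diagonal, by
$$P_{ij}=N_{ji}/D_i,\qquad q_{ij}=\bar N_{ji}/\bar D_i .$$
Let $T=\{j:t_j\le\ell/2\}$. Then
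$$q_{ij}\le C\psi_{ji}/n\le C/n\quad\text{and}\quad\sum_{j\in T}q_{ij}\ge1/C\qquad(i\notin T).\tag{8}$$

**Lemma 1.** *With high probability, all degrees are at most $2d$, and*
$$\max_i\Big|\frac{D_i}{\bar D_i}-1\Big|\le\frac{C\ell}{\sqrt d},\qquad\min_{i\notin T}\sum_{j\in T}P_{ij}\ge\frac1C,\qquad\|\boldsymbol N-\bar{\boldsymbol N}\|\le CL\sqrt{d\ell}.$$

*Proof.* For fixed $i$, the variables $N_{ji}/L\in[0,1]$ are independent. Bernstein's inequality and (7) give the scalar bounds. The last bound is the matrix Bernstein inequality, with one summand for each unordered pair. ∎

Put $z_i=w_iR_i$, so that $\boldsymbol z$ is the multiple of $\boldsymbol\pi$ with the same sum as $\boldsymbol w$.

**Lemma 2.** *For every $\epsilon>0$, with high probability $\boldsymbol\pi$ is unique and*
$$|z_i-w_i|\le m^\epsilon\big(\sqrt{w_i/m}+1/m\big)\qquad\text{for all }i.$$

*Proof.* See Appendix A.1. ∎

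Next we expand $R_i$ over paths. Let $k=\lceil C_1\log\ell\rceil$. For $i\notin T$, let $\Gamma_i$ be the set of self-avoiding paths $\gamma=(v_0,\dots,v_r)$ in the complete graph such that $v_0=i$, $r\le k$, and $v_r$ is the only vertex in $T$. Write
$$X_{uv}=N_{uv}/\bar N_{uv},\qquad X_\gamma=\prod_{e\in\gamma}X_e,\qquad q_\gamma=\prod_{e\in\gamma}q_e .$$
Then $\mathbb EX_\gamma=1$. We call $\gamma$ *present* if $X_\gamma>0$, and call $q_\gamma$ its *mass*. By (8), we can choose $C_1$ so that the $\boldsymbol Q$-walk fails to reach $T$ within $k$ steps with probability at most $\ell^{-2}$.

**Lemma 3.** *There is an event $\mathcal E$ of high probability such that*
$$\mathbb E\Big[\,\Big|R_i-\sum_{\gamma\in\Gamma_i}q_\gamma X_\gamma\Big|\,;\mathcal E\Big]\le C\ell^{-2}\qquad(i\notin T),$$
*and $\mathbb E[R_i;\mathcal E]\le2$ for every $i$.*

*Proof.* See Appendix A.2. ∎

### 4.2 Proof of Theorem 1

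**Part (a).** Let $\zeta=\frac12m^{-(1-x)/2+\epsilon}$. We may assume $\zeta<1$. Lemma 2, applied with $\epsilon/2$, gives $|z_i-w_i|\le\zeta\max\{w_i,w_K\}$ for all $i$. The $K$-th largest entry of $\boldsymbol z$ is then at least $(1-\zeta)w_K$. Hence every reported item has $w_i\ge(1-2\zeta)w_K$.

**Part (b).** We first show that, for every $\epsilon>0$, with high probability
$$\sum_iR_i\le n\ell,\qquad\min_iR_i\ge m^{-\epsilon}.\tag{9}$$
The first bound follows from Lemma 3 and Markov's inequality. For the second we use two facts. If $t_i\ge t_j$, then
$$\mathbb P\{N_{ij}\ge1\}\ge\frac{\min\{d,\,me^{t_j-t_i}\}}{Cn}.\tag{10}$$
Also, by (3) and $D_i\le2m$,
$$N_{ij}\ge1\quad\text{implies}\quad z_i\ge z_j/(2m).\tag{11}$$

Fix a small $\epsilon'>0$. For $t_i>(1-\epsilon')\ell$, consider the items with depths in the unit interval starting at $t_i-(1-\epsilon')\ell$. By (10), $i$ beats at least $\min\{d,m^{\epsilon'}\}/(C\ell)\gg\log n$ of them on average. By independence and a union bound, with high probability every such $i$ beats one of them, say $j$. Then (11) gives $R_i\ge m^{-\epsilon'}R_j/(2e)$.

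After at most $3a$ repetitions we reach depth at most $(1-\epsilon')\ell$, where $R_j\ge1/2$ by Lemma 2. Taking $\epsilon'\le\epsilon/(4a)$ proves (9).

By (9), a reported item satisfies $n\ell w_i\ge z_i\ge m^{-\epsilon}w_K$. Together with $t_i\le a\ell+o(1)$, this proves the upper bound on its depth.

For the lower bound, take $\epsilon$ small and put $y=\min\{x+b,a\}-5\epsilon$. Consider the pairs $(i,j)$ with $t_i$ in the unit interval starting at $y\ell$, and $t_j$ in the unit interval starting at $(x-1-4\epsilon)\ell$. Their depths differ by at most $(1+b-\epsilon)\ell+1$. By (10), the expected number of these pairs with $N_{ij}\ge1$ is at least
$$\frac{n\min\{d,m^{-b+\epsilon}\}}{C\ell^2}\to\infty .$$
The pairs are independent, so one exists with high probability. For this pair, (9) and (11) give $z_i\ge m^{-x+3\epsilon}/(2e)$.

Any item $v$ with $z_v\ge z_i$ has either $t_v\le(x-\epsilon)\ell$ or $R_v\ge m^{2\epsilon}/(2e)$. By (9), there are at most $nF(x-\epsilon)+o(n)$ such items. Since $K=nF(x)+o(n)$, item $i$ is reported. Letting $\epsilon\downarrow0$ finishes the proof. ∎

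### 4.3 Proof of Theorem 2

To a step $e=(u,v)$ assign
$$g_e=\min\{\log d,\ \ell-t_u+t_v\}.$$
Call the step *short* if $g_e=\log d$, and *long* otherwise. Since $\mathbb P\{N_e>0\}\le\min\{p,pL\psi_e\}$ and $\mathbb EX_e^2\le1/p+1/(pL\psi_e)$, we have
$$\mathbb EX_e=1,\qquad\mathbb P\{X_e>0\}\le Ce^{g_e}/n,\qquad\mathbb EX_e^2\le Cne^{-g_e}.\tag{12}$$

A *segment* $J$ of a path is a nonempty block of consecutive steps. It is *initial* if it starts at $v_0$. Its *height* is
$$H(J)=\sum_{e\in J}g_e+\mathbf 1\{J\text{ is not initial}\}\log n .$$

Let $\eta=C_2\log\ell$. We write $B$ for factors bounded by $\ell^C$, with an exponent that does not depend on $C_2$ or $C_0$. For example, $k^CC^k$ is such a factor. Choose $C_2$ so that $Be^{-\eta}\le\ell^{-4}$ for each of the finitely many such factors below. Then choose $C_0$ so that $\log d\ge100\eta$.

We divide the paths of $\Gamma_i$ into four classes:

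- *Safe:* every segment has height greater than $\eta$.
- *Dead:* some segment has height less than $-\eta$.
- *Critical:* one segment, denoted $\alpha(\gamma)$, has height in $[-\eta,\eta]$, and all others have height greater than $10\eta$.
- *Exceptional:* all remaining paths. Each has at least two segments with heights in $[-\eta,10\eta]$.

For a safe path, put $\alpha(\gamma)=\emptyset$ and $X_\emptyset=1$.

**Lemma 4.** *Let $i\notin T$ and $t_i/\ell\to x$. The paths of $\Gamma_i$ whose heights are all at least $100\eta$ have total mass $\rho(x)+o(1)$. Those with some height at most $-100\eta$ have total mass $1-\rho(x)+o(1)$.*

*Proof.* See Appendix A.3. ∎

**Lemma 5.** *Let $\Gamma\subseteq\Gamma_i$. Let $(X_e)$ be any nonnegative variables on its steps that satisfy (12) and are independent across unordered pairs.*

*(a) With high probability, no dead path of $\Gamma$ is present.*

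*(b) With the sum restricted to safe and critical paths of $\Gamma$,*
$$\mathbb E\Big(\sum_\gamma q_\gamma(X_\gamma-X_{\alpha(\gamma)})\Big)^2\le\ell^{-4}.$$

*(c) Critical and exceptional paths have total mass $O(k^3\eta/\ell)$. Under (6), exceptional paths have total mass $o(1/\ell)$.*

*Proof.* See Appendix A.4. ∎

For $i\in T$, Theorem 2 follows from Lemma 2. For $i\notin T$, use the expansion in Lemma 3. Dead paths contribute nothing, by Lemma 5(a). Critical and exceptional paths contribute $o(1)$ in expectation, by (c). By (b), applied to the set of safe paths, these contribute their total mass up to $o_P(1)$. That mass tends to $\rho(x)$ by Lemma 4. ∎

### 4.4 Proof of Theorem 3

**Step I: cancellation of the common part.** Let $\Gamma$ consist of the paths in $\Gamma_i$ that avoid $j$. Replacing the root $i$ by $j$ identifies $\Gamma$ with the paths in $\Gamma_j$ that avoid $i$. For either root, the omitted paths have mass $O(k/n)$.

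We have $|t_i-t_j|=O(1/\ell)$ and $|\psi_{vi}-\psi_{vj}|\le C|t_i-t_j|e^{-|t_v-t_i|}$. It follows that $\sum_v|q_{iv}-q_{jv}|\le C\ell^{-2}$. Define $X'_{iv}=X_{jv}$, and $X'_e=X_e$ on all other steps. Lemma 3 gives
$$R_i-R_j=\sum_{\gamma\in\Gamma}q_\gamma(X_\gamma-X'_\gamma)+O_P(\ell^{-2}).$$

Both families satisfy (12), so Lemma 5 applies to each. Up to $o_P(1/\ell)$, we may discard the dead and exceptional paths, and replace $X_\gamma-X_\gamma'$ by $X_{\alpha(\gamma)}-X'_{\alpha(\gamma)}$. This difference vanishes unless $\alpha(\gamma)$ is an initial segment.

Let $\mathcal I$ be the set of initial segments that arise as $\alpha(\gamma)$. For $\alpha\in\mathcal I$, put $\omega_\alpha=\ell\sum_{\gamma\in\Gamma:\alpha(\gamma)=\alpha}q_\gamma$. Then
$$\ell(R_i-R_j)=\sum_{\alpha\in\mathcal I}\omega_\alpha(X_\alpha-X'_\alpha)+o_P(1).\tag{13}$$

We can also give $X'_{iv}$ exactly the law of $X_{iv}$. To do so, keep the edge indicator of $\{j,v\}$, couple its games monotonically to games with winning probability $\psi_{iv}$, and normalize by $\bar N_{iv}$. This changes $X'_{iv}$ by $O(1/\ell)$ in $L^1$. By Lemma 5(c), the sum in (13) changes by $O(k^3\eta/\ell)=o(1)$ in $L^1$. We make this replacement from now on.

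**Step II: Poisson approximation.** Define a finite measure on $(0,\infty)$ by
$$\nu_n(\cdot)=\sum_{\alpha\in\mathcal I}\mathbb P\{\omega_\alpha X_\alpha\in\cdot\,\}.$$

**Lemma 6.** *The sum in (13) has characteristic function*
$$s\mapsto\exp\Big(-2\int(1-\cos sy)\,\nu_n(dy)\Big)+o(1).$$

*Proof.* See Appendix A.5. ∎

**Step III: the sizes of the jumps.**

**Lemma 7.** *After removing a measure of total mass $o(1)$ from $\nu_n$, we have, for every $y>0$,*
$$\nu_n(y,\infty)\le C/y\qquad\text{and}\qquad\nu_n(y,\infty)\to\sigma(x)/y.$$

*Proof.* See Appendix A.6. ∎

The first bound shows that $y<\epsilon$ and $y>1/\epsilon$ contribute $O((1+s^2)\epsilon)$ to the integral in Lemma 6. The second then gives
$$2\int(1-\cos sy)\,\nu_n(dy)\to2\sigma(x)\int_0^\infty\frac{1-\cos sy}{y^2}\,dy=\pi\sigma(x)|s|.$$
Hence $\ell(R_i-R_j)\Rightarrow\pi\sigma(x)\mathsf C$. By Theorem 2, both $R_i$ and $R_j$ tend to $\rho(x)>0$. The theorem now follows from $\log(\pi_i/\pi_j)=\log(w_i/w_j)+\log(R_i/R_j)$. ∎

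## 5 Analysis for the regularized MLE

We prove Proposition 1. Let $\boldsymbol\Lambda$ be the Hessian of the unpenalized loss at $\boldsymbol\theta^*$. It is the Laplacian of the comparison graph with edge weights $\psi_{ij}\psi_{ji}$.

Divide the depths into $O(\ell)$ consecutive windows of length between 1 and 2. Each holds $\Theta(n/\ell)$ items. Write $u\approx v$ if $u$ and $v$ lie in the same or adjacent windows.

Connect any two items by a path through one uniformly chosen item in each window between them. These paths have length $O(\ell)$, and each pair $u\approx v$ is used $O(\ell^2)$ times in expectation. For $\boldsymbol y\perp\mathbf 1$, Cauchy–Schwarz gives
$$n\|\boldsymbol y\|_2^2=\sum_{i<j}(y_i-y_j)^2\le C\ell^3\sum_{u\approx v}(y_u-y_v)^2\le\frac{C\ell^3}{p}\,\boldsymbol y^\top(\mathbb E\boldsymbol\Lambda)\boldsymbol y .$$
Matrix Bernstein gives $\|\boldsymbol\Lambda-\mathbb E\boldsymbol\Lambda\|\le C\sqrt{d\ell}$ with high probability. Hence $\boldsymbol\Lambda$ has spectral gap at least $d/(C\ell^3)$. Since $e^{-s\boldsymbol\Lambda}$ is stochastic, for $\boldsymbol y\perp\mathbf 1$ we obtain
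$$\|(\boldsymbol\Lambda+\lambda\boldsymbol I)^{-1}\boldsymbol y\|_\infty\le\|\boldsymbol y\|_\infty\int_0^\infty\min\big\{1,\sqrt n\,e^{-sd/(C\ell^3)}\big\}\,ds\le\frac{C\ell^4}{d}\|\boldsymbol y\|_\infty ,$$
where the inverse is taken on $\mathbf 1^\perp$.

For $\boldsymbol h\perp\mathbf 1$, write the penalized gradient at $\boldsymbol\theta^*+\boldsymbol h$ as $\boldsymbol s+(\boldsymbol\Lambda+\lambda\boldsymbol I)\boldsymbol h+\boldsymbol r(\boldsymbol h)$, where $\boldsymbol s$ is its value at $\boldsymbol\theta^*$. All three terms are orthogonal to $\mathbf 1$. Bernstein's inequality and $\|\boldsymbol\theta^*\|_\infty\le C\ell$ give $\|\boldsymbol s\|_\infty\le C\ell\sqrt{d\ell/L}$. Taylor's theorem gives $\|\boldsymbol r(\boldsymbol h)\|_\infty\le Cd\|\boldsymbol h\|_\infty^2$.

The map $\boldsymbol h\mapsto-(\boldsymbol\Lambda+\lambda\boldsymbol I)^{-1}(\boldsymbol s+\boldsymbol r(\boldsymbol h))$ therefore sends $\{\boldsymbol h\perp\mathbf 1:\|\boldsymbol h\|_\infty\le\ell^6/\sqrt m\}$ into itself. Brouwer's theorem supplies a fixed point. The gradient vanishes there, so by strict convexity on $\mathbf 1^\perp$ the fixed point is $\hat{\boldsymbol\theta}-\boldsymbol\theta^*$. ∎

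## Appendix A. Proofs in Section 4

### A.1 Proof of Lemma 2

Let $W_{ij}=N_{ij}/D_i$, so that (3) reads $\boldsymbol\pi=\boldsymbol W\boldsymbol\pi$. We show that iterating $\boldsymbol W$ converges quickly, and that the iterates started at $\boldsymbol w$ move little. We work on the event of Lemma 1.

**Convergence.** Every entry of $\boldsymbol Q$ is at most $C\ell/n$, so $\|\boldsymbol Q^r\|\le C\ell$ for all $r$. Also $q_{ij}\ge1/(Cn)$ when $t_j\le1$ and $j\ne i$. Any two rows therefore overlap in mass at least $1/(C\ell)$. For a row vector $\boldsymbol y$ with zero sum, this gives
$$\|\boldsymbol y\boldsymbol Q^{r+1}\|_2\le\frac{C\ell}{\sqrt n}\|\boldsymbol y\boldsymbol Q^r\|_1\le C\ell e^{-r/(C\ell)}\|\boldsymbol y\|_2 .$$

Lemma 1 and (7) give $\|\boldsymbol P-\boldsymbol Q\|\le C\ell^2/\sqrt d$. With $r_0=\lceil\ell^2\rceil$, expanding the power yields
$$\|\boldsymbol P^{r_0}-\boldsymbol Q^{r_0}\|\le C\ell\big[(1+C\ell^3/\sqrt d)^{r_0}-1\big]=o(1).$$
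Hence $\boldsymbol P^{r_0}$ at least halves the norm of every zero-sum row vector. In particular, $\boldsymbol P$ has a unique stationary distribution.

Applying $\boldsymbol W$ to $(y_i)$ is the same as applying $\boldsymbol P$ to the row vector $(D_iy_i)$. Therefore $\boldsymbol\pi$ is unique, and $\boldsymbol W^{r_0^2}\boldsymbol w$ is within $n^C2^{-r_0}$ of a multiple of $\boldsymbol\pi$.

**Movement.** We may assume $\epsilon<1/2$. Given the graph, $D_i(\boldsymbol W\boldsymbol w-\boldsymbol w)_i=\sum_j(N_{ij}w_j-N_{ji}w_i)$ is a sum over at most $2m$ games. The terms are independent, centered and bounded by one, with variances $w_iw_j\le w_i$. So with high probability
$$|\boldsymbol W\boldsymbol w-\boldsymbol w|\le C\ell^2\big(\sqrt{\boldsymbol w/m}+1/m\big).\tag{14}$$

For fixed $s\in(0,1)$, we have $\psi_{ij}w_j^s\le w_i^se^{-\min\{s,1-s\}|t_i-t_j|}$. Apply Bernstein's inequality first to the edges and then to the games. With high probability, $\sum_jN_{ij}w_j^s\le C(mw_i^s/\ell+\ell)$ for all $i$. By (7),
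$$(\boldsymbol W\boldsymbol w^s)_i\le\frac{Cw_i^s}{1+t_i}+\frac{C\ell^2}m\le\frac14w_i^s+Cw_i+\frac{C\ell^2}m.\tag{15}$$
The last step uses $w_i^s\le Cw_i$ for bounded $t_i$.

Set $\boldsymbol\phi=m^{-1/2}\boldsymbol w^{1/2}+m^{\epsilon-1}\boldsymbol w^{\epsilon/(3a)}$. All its entries are at least $m^{\epsilon/2-1}$. Then (14) and (15) imply
$$|\boldsymbol W\boldsymbol w-\boldsymbol w|\le C\ell^2\boldsymbol\phi,\qquad\boldsymbol W\boldsymbol\phi\le\tfrac12\boldsymbol\phi+Cm^{-1/2}\boldsymbol w .$$
By induction, $\boldsymbol W^r\boldsymbol\phi\le\boldsymbol\phi+Crm^{-1/2}\boldsymbol w\le(1+Cr)\boldsymbol\phi$ for $r\le r_0^2$. Telescoping gives $|\boldsymbol W^{r_0^2}\boldsymbol w-\boldsymbol w|\le C\ell^{10}\boldsymbol\phi$.

Thus some multiple of $\boldsymbol\pi$ is within $C\ell^{10}\boldsymbol\phi$ of $\boldsymbol w$. Since $\sum_iw_i\ge n/(C\ell)$, this multiple equals $(1+O(\ell^{11}m^{-1/2}))\boldsymbol z$. As $\epsilon$ is arbitrary, the lemma follows. ∎

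### A.2 Proof of Lemma 3

Let $\mathcal E$ be the event that the bounds of Lemma 1 hold, $\boldsymbol\pi$ is unique, and $|R_j-1|\le m^{-1/5}$ on $T$. It has high probability by Lemma 2. Equation (3) becomes $R_u=\sum_vM_{uv}R_v$, where
$$M_{uv}=\frac{N_{uv}w_v}{w_uD_u}=\frac{\bar D_u}{D_u}\,q_{uv}X_{uv}=\frac{w_vD_v}{w_uD_u}\,P_{vu}.$$
The restriction of $\boldsymbol M$ to $T^c$ is similar to the transposed restriction of $\boldsymbol P$. Its spectral radius is therefore at most $1-1/C$. Hence $R_i$ is the sum, over all walks from $i$ stopped on entering $T$, of the $\boldsymbol M$-weight of the walk times the value of $R$ at its endpoint.

Decompose each walk at its last visit to $i$, then at its last visit to the next vertex, and so on. This writes it uniquely as a self-avoiding path with a closed walk attached at each vertex outside $T$. Each closed walk stays in $T^c$ and avoids the earlier vertices of the path.

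The $\boldsymbol M$-weight of a closed walk equals the $\boldsymbol P$-weight of its reversal. For $u\notin T$ we have $P_{uv}\le C/d$. So the total weight of the admissible closed walks at any vertex, including the empty one, lies between $1$ and
$$1+\sum_{s\ge1}(1-1/C)^{s-1}\frac Cd=1+O(1/d).$$

A self-avoiding path $\gamma$ with $r$ steps thus contributes $q_\gamma X_\gamma$ times a factor in $[e^{-r\epsilon_n},e^{r\epsilon_n}]$, where $\epsilon_n=C\ell/\sqrt d+Cm^{-1/5}$. We have $\mathbb EX_\gamma=1$, and by (8) the paths with $r$ steps have total mass at most $(1-1/C)^{r-1}$.

Dropping these factors therefore costs $O(\epsilon_n)=O(\ell^{-2})$ in expectation. Dropping the paths longer than $k$ costs at most $\ell^{-2}$. The bound on $\mathbb E[R_i;\mathcal E]$ follows because the total mass is at most one. ∎

### A.3 Proof of Lemma 4

Let $(v_r)$ be the $\boldsymbol Q$-walk from $i$. By (2) and (7), whenever $t_u/\ell\to y>0$, the rescaled depth after one step from $u$ converges in law to $f$ conditioned on $[0,y]$. Thus $(t_{v_r}/\ell)_r$ converges in law to $(x_r)_r$. By Skorokhod's theorem, we may assume that each coordinate converges almost surely.

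The chain $(x_r)$ is strictly decreasing and falls below $1/2$ after finitely many steps. So the stopped walk eventually belongs to $\Gamma_i$ and includes every step with $U_r>1$. Moreover, $g_{(v_{r-1},v_r)}/\ell\to\min\{c,1-U_r\}$.

Unrolling its recursion shows that $S_r$ is the minimum of $b$ and the limits of $H(J)/\ell$ over segments $J$ ending at step $r$. The reserve can first become negative only at a step with $U_r>1$. When this happens, the stopped walk has a segment whose height is negative and of order $\ell$.

Suppose instead that the reserve stays nonnegative. A segment containing a step with $U_r>1-c$ almost surely has nonzero limiting height, because the step lengths have a joint density. Its height is then positive and of order $\ell$. Any other segment almost surely has all $U_r<1-c$. It eventually consists of short steps, and so has height at least $\log d\ge100\eta$. ∎

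### A.4 Proof of Lemma 5

**Part (a).** There are at most $n^r$ initial segments with $r$ steps, and at most $n^{r+1}$ other segments with $r$ steps. By (12), each is present with probability at most $Be^{H(J)}n^{-r}$ or $Be^{H(J)}n^{-r-1}$, respectively. So the probability that some segment of height below $-\eta$ is present is at most $Be^{-\eta}$.

**Part (b).** For a set $A$ of steps, let $Y_A=\prod_{e\in A}(X_e-1)$. Then
$$X_\gamma-X_{\alpha(\gamma)}=\sum_{A\subseteq\gamma,\ A\not\subseteq\alpha(\gamma)}Y_A .$$
The sum in (b) thus equals $\sum_Ac_AY_A$. Here $c_A\ge0$ is at most the mass of the paths containing $A$, and $\sum_Ac_A\le2^k$.

The variables $Y_A$ and $Y_{A'}$ are orthogonal unless $A$ and $A'$ use the same unordered pairs. A set of pairs has at most $2^k$ orientations. The second moment is therefore at most
$$2^k\sum_Ac_A^2\,\mathbb EY_A^2\le4^k\max_Ac_A\,\mathbb EY_A^2 .$$

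Split $A$ into its *runs*, the maximal blocks of consecutive steps. These are vertex-disjoint. Each run has at most $k$ possible starting times in a path. By (8), each prescribed vertex other than the root costs a factor $C/n$ in mass. Combining this with (12) gives
$$c_A\,\mathbb EY_A^2\le\prod_{J\text{ a run of }A}Be^{-H(J)} .$$
If $A$ comes from a safe path, every factor is at most $Be^{-\eta}\le1$. If $A$ comes from a critical path, at most one run equals $\alpha(\gamma)$, and at least one run differs from it. The product is then at most $B^2e^{\eta-10\eta}$. This proves (b).

**Part (c).** Let $G_r$ be the sum of $g_e$ over the first $r$ steps, with $G_0=0$. The segment $(s,r]$, consisting of steps $s+1,\dots,r$, has height $G_r-G_s+\mathbf 1\{s>0\}\log n$.

Call step $r$ *special* if it is long and
$$|G_r-G_s+h\log d-y|\le11\eta$$
for some integers $0\le s<r$ and $0\le h\le k$, and some $y\in\{0,\pm\log n\}$. Given the preceding steps, this confines $t_{v_r}$ to $O(k^2)$ intervals of length $22\eta$. By (8), its conditional probability is $O(k^2\eta/\ell)$. Hence paths with a special step have mass $O(k^3\eta/\ell)$. Paths with two special steps have mass $O(k^6\eta^2/\ell^2)=o(1/\ell)$.

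In a path that is not dead, a segment of height at most $10\eta$ must end with a long step. Indeed, a single short step has height at least $100\eta$, and deleting a final short step from a longer segment would leave height below $-\eta$. The last step of such a segment is therefore special. This proves the first assertion.

Now consider an exceptional path with only one special step $r$. It has two segments $(s,r]$ and $(s',r]$, with $s<s'<r$, whose heights lie in $[-\eta,10\eta]$. Subtracting the heights gives
$$\big|G_{s'}-G_s-\mathbf 1\{s=0\}\log n\big|\le11\eta .$$
If $(s,s']$ contained a long step, its last long step would also be special. So all its steps are short. Since $\log d\ge100\eta$, this forces $s=0$ and $|s'\log d-\log n|\le11\eta$.

By (1), this is impossible for large $n$ if $c=0$ or $b/c\notin\mathbb N$. In the remaining case $c=1$, we have $\log L=O(\sqrt\ell)$. By (8), the first step is short with probability $O((1+\log L)/\ell)=O(\ell^{-1/2})$. A later step must also be special, so these paths have mass $O(k^3\eta\,\ell^{-3/2})=o(1/\ell)$. ∎

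### A.5 Proof of Lemma 6

Take two copies of $\mathcal I$, one rooted at $i$ and carrying $X$, the other rooted at $j$ and carrying $X'$. For each segment and each possible vector of positive win counts on its steps, introduce the indicator that those counts occur. Two indicators are neighbors if their segments share an unordered pair. We apply Lemma 9.

Let $p_\alpha$ be the probability that $\alpha$ is present. The count in Appendix A.4(a) gives
$$\sum_\alpha p_\alpha\le Be^\eta.\tag{16}$$
If $\beta$ shares a pair with $\alpha$, then some vertex of $\beta$ other than its root lies in $\alpha$. This saves a factor $B/n$ in the count, so $\Sigma_1\le Be^{2\eta}/n$.

For $\Sigma_2$, note first that distinct count vectors on the same segment are mutually exclusive. Now fix $\alpha$, and consider $\beta\ne\alpha$ sharing a pair with it. Let $A$ be the set of steps of $\beta$ whose pairs belong to $\alpha$.

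We claim that $A\ne\beta$. Otherwise the two segments would have the same root, since paths from one root avoid the other. Then $\beta$ would be a proper initial part of $\alpha$, giving $H(\beta)>10\eta$, a contradiction. Thus each run $J$ of $A$ is a proper segment of $\beta$, and $H(J)>10\eta$.

Let $h$ be the number of vertices of $\beta$, other than its root, that $A$ does not touch. By (12), the steps of $\beta\setminus A$ are all present with probability at most
$$Bn^{-h}\exp\Big(H(\beta)-\sum_JH(J)\Big),$$
independently of $\alpha$. Fix the length of $\beta$ and the positions of $A$, which can be done in at most $k2^k$ ways. There are then at most $n^h$ choices for the untouched vertices and $2(k+1)$ choices for each run. Summing over $\beta$ gives at most $Be^{-9\eta}$. By (16), $\Sigma_2\le Be^{-8\eta}$.

At a cost of $o(1)$ in total variation, the indicators can therefore be replaced by independent Poisson variables. The sum in (13) becomes the difference of two independent compound Poisson variables with jump measure $\nu_n$. This difference has the stated characteristic function. ∎

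### A.6 Proof of Lemma 7

**A formula for the tail.** Write $\alpha\in\mathcal I$ as $(\beta,v)$, where $\beta$ has $r\ge0$ steps and ends at $u\notin T$. Then $\omega_\alpha=\ell q_\beta q_{uv}\varrho_{\beta v}$. Here $\varrho_{\beta v}\in[0,1]$ is the probability that the $\boldsymbol Q$-walk, continued from $v$ until it is in $T$, completes a critical path of $\Gamma$ with critical segment $(\beta,v)$. Set $\varrho_{\beta v}=0$ when $(\beta,v)\notin\mathcal I$.

Since $G_r\ge0$ and $H(\alpha)\le\eta$, we have $g_{uv}\le\eta$. Hence $L\psi_{uv}\le e^\eta/d$. By (16), outcomes with $N_{uv}\ge2$ contribute total mass at most $Be^{2\eta}/d=o(1)$ to $\nu_n$. We remove them. Also $\mathbb P\{N_{uv}=1\}=(1+o(1))\bar N_{uv}$, uniformly in $\alpha$.

When $X_\beta>0$, define $\tau$ by $e^\tau=\ell q_\beta X_\beta e^{t_u}/\bar D_u$. Since $q_{uv}/\bar N_{uv}=e^{t_u-t_v}/\bar D_u$, on $\{N_{uv}=1\}$ we have
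$$\omega_\alpha X_\alpha=\varrho_{\beta v}e^{\tau-t_v},\qquad\bar N_{uv}=q_\beta X_\beta\cdot\ell q_{uv}e^{t_v-\tau}.$$
It follows that
$$\nu_n(y,\infty)=(1+o(1))\sum_{r\ge0}\widetilde{\mathbb E}\,\Phi_r,\qquad\Phi_r=\ell\sum_vq_{uv}e^{t_v-\tau}\,\mathbf 1\{\varrho_{\beta v}e^{\tau-t_v}>y\}.\tag{17}$$
Under $\widetilde{\mathbb E}$, the path $\beta$ consists of $r$ steps of the $\boldsymbol Q$-walk. Its counts have the size-biased laws $N_e\sim1+\mathrm{Bin}(L-1,\psi_e)$, independently given $\beta$.

**The upper bound.** Only items with $t_v<\tau-\log y$ contribute to $\Phi_r$. Summing over unit intervals and using (8) gives $\Phi_r\le C/y$. Moreover, $\Phi_r=0$ if $\beta$ meets $T$. Therefore
$$\widetilde{\mathbb E}\,\Phi_r\le\frac Cy\,(1-1/C)^r .$$
This proves the first assertion. By dominated convergence, it remains to find the limit in probability of $\Phi_r$ for fixed $r$.

**The limit.** Couple $\beta$ to $(x_l)$ as in Appendix A.3. If $x_r<1/2$, then $\Phi_r$ eventually vanishes, as does the $r$-th integrand in (5). So assume $x_r>1/2$.

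All steps of $\beta$ eventually decrease the depth, so $q_e\asymp1/n$. Under the size-biased law, $\log N_e=\log(1+L\psi_e)+O_P(1)$. Hence $\log(q_eX_e)=-g_e+O_P(1)$. Since $\bar D_u\asymp m$, we obtain
$$\tau=t_u-\ell-G_r+\log\ell+O_P(1).\tag{18}$$

By (6), almost surely no limit of $G_l/\ell$ equals $b$. Off $\mathcal A_r$, one of these limits with $l\le r$ is therefore negative or larger than $b$. In the first case, $(0,l]$ has height below $-\eta$. In the second, $(l,r+1]$ has height below $-\eta$ whenever $G_{r+1}\le\eta$. In both cases $\Phi_r$ eventually vanishes.

On $\mathcal A_r$, the argument of Appendix A.3 shows that eventually
$$100\eta\le G_l\le\log n-100\eta\qquad(1\le l\le r).\tag{19}$$
Also, by (18),
$$\tau/\ell\to\xi_r=x-1-\sum_{l\le r}\min\{U_l+c,1\}.$$
The right side can have an atom only at $x-1-r$, which is nonzero because $x\notin\mathbb N$. If $\xi_r<0$, then with high probability no item contributes to $\Phi_r$. So suppose that $\xi_r>0$.

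For fixed $h$, the items with $t_v<\tau-h$ contribute at most $Ce^{-h}$ to $\Phi_r$. It thus suffices to consider $t_v=\tau+O(1)$. For these items, (18) gives $G_{r+1}=\log\ell+O_P(1)$, which lies in $[-\eta,\eta]$ with high probability. By (19), every other segment of $(\beta,v)$ has height at least $99\eta$.

If $v\in T$, it follows that $\varrho_{\beta v}=1=\rho(\xi_r)$. Otherwise, apply Lemma 4 to the continuation, viewed as a path rooted at $v$.

- If all its heights are at least $100\eta$, then every segment of the combined path other than $(\beta,v)$ has height at least $99\eta$. The combined path is critical.
- If one of its heights is at most $-100\eta$, then the combined path is dead.

The restrictions on length and on avoiding $\beta$ and $j$ remove mass $o(1)$. Hence $\varrho_{\beta v}\to\rho(\xi_r)$. This holds uniformly over the items considered, because Lemma 4 applies to every sequence of roots.

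Finally, $nq_{uv}\to1/F(x_r)$ by (7), and the depths near $\tau$ have density $(f(\xi_r)+o(1))n/\ell$. On $\mathcal A_r\cap\{\xi_r>0\}$ we conclude that
$$\Phi_r\to\frac{f(\xi_r)}{F(x_r)}\int_{-\infty}^{\log(\rho(\xi_r)/y)}e^s\,ds=\frac{f(\xi_r)\rho(\xi_r)}{F(x_r)\,y}$$
in probability. Substituting in (17) gives $\sigma(x)/y$. ∎

## Appendix B. Bernstein's inequality and Poisson approximation

**Lemma 8 (Bernstein; Tropp, 2012, Theorem 1.6).** *Let $\boldsymbol Z_s$ be independent centered random matrices of a common size at most $n\times n$, scalars included. Suppose that $\|\boldsymbol Z_s\|\le h$, and that $\sum_s\mathbb E\boldsymbol Z_s\boldsymbol Z_s^\top$ and $\sum_s\mathbb E\boldsymbol Z_s^\top\boldsymbol Z_s$ have norm at most $V$. Then*
$$\Big\|\sum_s\boldsymbol Z_s\Big\|\le C\big(\sqrt{V\log n}+h\log n\big)$$
*with probability at least $1-n^{-10}$.*

**Lemma 9 (Arratia, Goldstein and Gordon, 1989, Theorem 2).** *Let $(I_s)$ be a finite family of indicators. Suppose that each $s$ has a neighborhood $\mathcal N_s\ni s$ such that $I_s$ is independent of $(I_{s'})_{s'\notin\mathcal N_s}$. Put*
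$$\Sigma_1=\sum_s\sum_{s'\in\mathcal N_s}\mathbb EI_s\,\mathbb EI_{s'},\qquad\Sigma_2=\sum_s\sum_{s'\in\mathcal N_s\setminus\{s\}}\mathbb E[I_sI_{s'}].$$
*Then $(I_s)$ is within total variation distance $4(\Sigma_1+\Sigma_2)$ of a family of independent Poisson variables with the same means.*

## References

- Arratia, R., Goldstein, L. and Gordon, L. (1989). Two moments suffice for Poisson approximations: the Chen–Stein method. *Ann. Probab.* 17.
- Ben Arous, G., Bogachev, L. and Molchanov, S. (2005). Limit theorems for sums of random exponentials. *Probab. Theory Related Fields* 132.
- Bong, H. and Rinaldo, A. (2022). Generalized results for the existence and consistency of the MLE in the Bradley–Terry–Luce model. arXiv:2110.11487.
- Chen, P., Gao, C. and Zhang, A. Y. (2022a). Partial recovery for top-$k$ ranking: optimality of MLE and suboptimality of the spectral method. *Ann. Statist.* 50.
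- Chen, P., Gao, C. and Zhang, A. Y. (2022b). Optimal full ranking from pairwise comparisons. *Ann. Statist.* 50.
- Chen, Yanxi (2023). Ranking from pairwise comparisons in general graphs and graphs with locality. arXiv:2304.06821.
- Chen, Yuxin, Fan, J., Ma, C. and Wang, K. (2019). Spectral method and regularized MLE are both optimal for top-$K$ ranking. *Ann. Statist.* 47.
- Dickman, K. (1930). On the frequency of numbers containing prime factors of a certain relative magnitude. *Ark. Mat. Astr. Fys.* 22A.
- Donnelly, P. and Grimmett, G. (1993). On the asymptotic distribution of large prime factors. *J. London Math. Soc.* 47.
- Gao, C., Shen, Y. and Zhang, A. Y. (2023). Uncertainty quantification in the Bradley–Terry–Luce model. *Inf. Inference* 12.
- Han, R., Luo, Y. and Xu, Y. (2026). Bradley–Terry model under general comparison graphs. arXiv:2610.06237.
- Janson, S., Łuczak, T. and Ruciński, A. (2000). *Random Graphs.* Wiley.
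- Lawler, G. and Limic, V. (2010). *Random Walk: A Modern Introduction.* Cambridge University Press.
- Lyons, R., Pemantle, R. and Peres, Y. (1995). Conceptual proofs of $L\log L$ criteria for mean behavior of branching processes. *Ann. Probab.* 23.
- Negahban, S., Oh, S. and Shah, D. (2017). Rank Centrality: ranking from pairwise comparisons. *Oper. Res.* 65.
- Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.
- Yang, Y. and Ma, C. (2026). Graph-monotone entrywise guarantees for MLE and Rank Centrality on general comparison graphs. arXiv:2610.09030.
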